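\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Qbar}{\overline{\mathbb{Q}}}
\newcommand{\St}{\operatorname{St}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}

\title{Block eigenpairs and the implicit step\\ for eigenvector nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

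\begin{abstract}
Each step of the Jacobian-based implicit algorithm of Jarlebring and Upadhyaya
requires a solution of $L(Y)=YZ$, where $L$ is a linear operator on $n\times p$
matrices and the eigenvalue $Z$ is a $p\times p$ matrix. For $p=1$ this is a
standard eigenvalue problem. How to solve it for $p>1$ was left open. We prove
three results. First, for every complex linear $L$, and even for every
holomorphic $L$, there is a complex solution $Y$ with orthonormal columns. Real
solutions need not exist, even for odd $n$. Second, if $Y$ is normalized against
the current iterate $V$ by $V^TY=I$ and $n\ge 2p$, then a generic step has $D$
complex solutions, where $(n/p-1)^{p^2}\le D\le(\mathrm{e}n/p)^{p^2}$. For
$p\ge2$, $n\ge5p$ and almost all data, none of them can be computed exactly with
arithmetic and standard eigenvalue problems of size less than $D$. Third, near a
regular solution of a $C^2$ basis invariant problem, one standard eigenvalue
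problem of size $np$ solves the step up to a second order residual. The resulting
algorithm converges locally and quadratically for every $p$, with an error
constant proportional to the strength of the nonlinearity.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $1\le p<n$, and let $A$ assign a real symmetric $n\times n$ matrix to each
full rank matrix in $\RR^{n\times p}$. The eigenvector-dependent nonlinear
eigenvalue problem asks for $V\in\RR^{n\times p}$ and $S\in\RR^{p\times p}$ with
\begin{equation}\label{eq:main}
A(V)V=VS,\qquad V^TV=I.
\end{equation}
Throughout, $A(V)$ depends only on the range of $V$. This is the case for the
Hartree--Fock and Kohn--Sham equations \cite{Saad}.

Jarlebring and Upadhyaya \cite{JU} derived two algorithms for \eqref{eq:main} by
making Newton's method implicit. Their A-version is the self-consistent field
iteration (SCF). Their J-version uses the Jacobian $J(V)$ of $V\mapsto A(V)V$,
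and obtains the next iterate from
\begin{equation}\label{eq:step}
J(V)[Y]=YZ,\qquad Y\in\RR^{n\times p},\quad Z\in\RR^{p\times p}.
\end{equation}
For $p=1$ this is a standard eigenvalue problem. The method is then quadratically
convergent, like Newton's method, and exact on linear problems, like SCF. For
$p>1$, no explicit procedure for \eqref{eq:step} is given in \cite{JU}, and
solving it, exactly or well enough for superlinear convergence, is posed as a
direction for further work. The convergence theory is also open in this case. The
theorem in the preprint \cite{JU} assumes that a bordered Jacobian is invertible,
but for $p>1$ that matrix has repeated rows, because $V^TV$ is symmetric.

Much of the work on Jacobian-based methods concerns $p=1$. This includes the
inverse iteration of \cite{JKM} and its analysis in \cite{AHP,HH}. For certain
nonlinearities with $p=1$, the problem itself can be linearized \cite{Claes}. For
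$p>1$, SCF is well understood and in general converges linearly \cite{Cai}.
Quadratic convergence is available from Newton methods, which solve a linear
system in each step \cite{Zhao,LWB}. For energy minimization it is also available
from the method of Bacskay \cite{Bacskay}, which solves an eigenvalue problem for
an augmented Hessian. These methods do not address \eqref{eq:step}.

An equation $L(Y)=YZ$ has a solution with orthonormal columns in two classical
cases. If $L(Y)=BY$, a complex solution is given by the Schur form of $B$. If $L$
is self-adjoint, a solution is found by minimizing $\langle Y,L(Y)\rangle$. The
Jacobian is in general of neither type, and we know of no earlier existence
theorem for general $L$. The closest result in spirit is Wood's theorem on left
eigenvalues of quaternionic matrices \cite{Wood}.

Our contributions are as follows. Section~\ref{sec:notion} introduces block
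eigenpairs and the normalization $V^TY=I$.
\begin{itemize}
\item In Section~\ref{sec:exist} we extend the existence of eigenvalues to
matrix-valued eigenvalues. For every complex linear $L$, and all $n$ and $p$, the
equation $L(Y)=YZ$ has a complex solution with $Y^HY=I$
(Theorem~\ref{thm:exist}).
\item In Section~\ref{sec:explicit} we count the solutions of \eqref{eq:step}
with $V^TY=I$. For fixed $p$, their generic number grows like $n^{p^2}$
(Theorem~\ref{thm:count}). For $p\ge2$, $n\ge5p$ and almost all data, this number
is also the smallest size of standard eigenvalue problems with which the
normalized step can be carried out exactly (Theorem~\ref{thm:galois}).
\item We then give an inexact step that uses one standard eigenvalue problem of
size $np$. In Section~\ref{sec:conv} we show that, near a regular solution, it
keeps both properties of the case $p=1$: quadratic convergence and exactness on
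linear problems (Theorem~\ref{thm:conv}).
\end{itemize}

We write $\|\cdot\|$ for the Frobenius norm and the operator norms it induces.
A linear operator on $n\times p$ matrices is identified with an $np\times np$
matrix by vectorization, so that $Y\mapsto YZ$ becomes $Z^T\otimes I_n$. Symmetric
always means $B^T=B$, also for complex $B$.

\section{Notion of block eigenpair}\label{sec:notion}
\begin{definition}[Block eigenpair]
Let $L$ map $n\times p$ matrices to $n\times p$ matrices. We call $(Y,Z)$ a block
eigenpair of $L$ if $Y$ has rank $p$ and $L(Y)=YZ$. It is orthonormal if
$Y^HY=I$.
\end{definition}
In general $L(YM)\ne L(Y)M$. Being a block eigenvector is therefore a property of
the basis $Y$, and not only of its range. This is what separates \eqref{eq:step}
from an invariant subspace problem.

\begin{assumption}[Basis invariance]\label{ass}
The map $A$ is twice continuously differentiable, and $A(WM)=A(W)$ for all
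$W\in\RR^{n\times p}$ of full rank and all invertible $M\in\RR^{p\times p}$.
\end{assumption}
The Jacobian is
\[
J(V)[W]=A(V)W+\bigl(A'(V)[W]\bigr)V.
\]
Differentiating the identities $A(V+tVM)=A(V)$ and $A((V+tW)Q)=A(V+tW)$ gives
\begin{equation}\label{eq:inv}
A'(V)[VM]=0,\qquad J(VQ)[WQ]=J(V)[W]\,Q
\end{equation}
for all $M$ and all invertible $Q$.

Equation \eqref{eq:step} has $p^2$ more unknowns than equations. For $V^TV=I$, we
define the \emph{normalized step} by
\begin{equation}\label{eq:nstep}
J(V)[Y]=YZ,\qquad V^TY=I.
\end{equation}
For $p=1$ this only fixes the scaling. For $p>1$ the choice of $V^TY$ affects the
order of the method.

\begin{example}[The normalization matters]
Let $n=3$, $p=2$ and $P(W)=W(W^TW)^{-1}W^T$. With the unit vectors $u_1,u_2,u_3$,
put
\[
A(W)=u_3u_3^T+P(W)_{31}\,(u_1u_3^T+u_3u_1^T).
\]
Then $[u_1,u_2]$ solves \eqref{eq:main}. Let
$V=\left[\begin{smallmatrix}I\\x\end{smallmatrix}\right](I+x^Tx)^{-1/2}$ with a
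small row vector $x$, and impose $V^TY=M$. To first order,
$Y=\left[\begin{smallmatrix}I\\y\end{smallmatrix}\right]M$ and \eqref{eq:step}
reads
\[
yM+(x_1,0)M+\bigl(((y-x)M)_1,\,0\bigr)=0 .
\]
For $M=I$ this gives $y=0$. For
$M=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ it gives
$y=(-x_1,x_2/2)$, so the error remains of first order.
\end{example}

Let $m=n-p$ and let $[V,V_\perp]$ be orthogonal. Define
\begin{align*}
S&=V^TA(V)V, & \cM(X)&=V^T\bigl(A'(V)[V_\perp X]\bigr)V,\\
R&=V_\perp^TA(V)V, & \cL(X)&=V_\perp^TJ(V)[V_\perp X].
\end{align*}
With $Y=V+V_\perp X$ and \eqref{eq:inv}, the normalized step becomes
\begin{equation}\label{eq:ric}
R+\cL(X)=XZ,\qquad Z=S+R^TX+\cM(X).
\end{equation}
For constant $A$ this is the Riccati equation for an invariant subspace
\cite{Stewart}.

We call $d=(R,S,\cM,\cL)$ the \emph{data} of the step. The matrix $S$ and the
values of $\cM$ are symmetric, and there are no other restrictions. Indeed, let
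$[V,V_\perp]=I_n$ and let $P_{21}$ be the lower left $m\times p$ block of $P(W)$.
Any such $d$ is produced by
\[
A(W)=\begin{bmatrix}S+\cM(P_{21})&(R+\cL(P_{21}))^T\\
R+\cL(P_{21})&0\end{bmatrix},
\]
which satisfies Assumption~\ref{ass} and is affine in $P(W)$. The data thus range
over a real vector space $\mathcal D$.

\section{Solvability of the implicit step}\label{sec:exist}
Already for $p=1$, the Jacobian need not have real eigenvalues, so a general
existence theorem must allow complex solutions. Let
$\St=\{W\in\CC^{n\times p}:W^HW=I\}$.

\begin{theorem}[Existence of block eigenpairs]\label{thm:exist}
Let $L$ be a holomorphic map from a neighborhood of $\St$ to $\CC^{n\times p}$.
Then there are $Y\in\St$ and $Z\in\CC^{p\times p}$ with $L(Y)=YZ$. In particular,
every linear operator on $\CC^{n\times p}$ has an orthonormal block eigenpair, and
\eqref{eq:step} has a complex solution with orthonormal columns for every $V$.
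\end{theorem}

For constant $L$ the theorem amounts to a QR factorization, and for $L(Y)=BY$ to
the existence of invariant subspaces. In general the solutions are not isolated,
and we detect them by an integral. The construction is modeled on the
Bochner--Martinelli representation of residues \cite[Chapter~5]{GH} and on Bott's
residue formula \cite{Bott}.

Let $\nu=np$ and $E=\left[\begin{smallmatrix}I_p\\0\end{smallmatrix}\right]$. For
$t\in\CC$ put
\[
G_t(W,Z)=(1-t)E+tL(W)-WZ\in\CC^{n\times p}\cong\CC^\nu .
\]
This map is holomorphic in $(t,W,Z)$. Fix an orientation of
$\Omega=\St\times\CC^{p\times p}$, a manifold without boundary of real dimension
$2\nu+p^2$. On $\Omega$ we have $\|WZ\|=\|Z\|$. Hence the sets
$\{\|G_t\|\le c\}\subset\Omega$ are compact, locally uniformly in $t$.

We write $dW$ for the wedge product of the differentials of all entries of $W$,
and similarly for other matrices. Let $\psi:[0,\infty)\to\RR$ be smooth and
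compactly supported, with $\int_0^\infty\psi(s)s^{\nu-1}ds=1$. With $g$ the
coordinate on $\CC^\nu$, define
\[
\Theta=\det(Z)^{n-p}\,dW\wedge dZ,\qquad
\beta_\psi=\psi(\|g\|^2)\,d\bar g,\qquad
\mathcal I(t)=\int_\Omega\Theta\wedge G_t^*\beta_\psi .
\]
The integrand has degree $2\nu+p^2$ and compact support. On the ambient space,
$\Theta$ is a holomorphic form of top degree. Therefore
\begin{equation}\label{eq:top}
d\Theta=0,\qquad \Theta\wedge G_t^*dg_j=0\quad(j=1,\dots,\nu).
\end{equation}

\begin{lemma}\label{lem:int}
\textup{(a)} $\mathcal I(t)$ does not depend on $\psi$.
\textup{(b)} $\mathcal I$ is an entire function.
\textup{(c)} $\mathcal I(0)\ne0$.
\end{lemma}

\begin{proof}
(a) For two choices $\psi_1$ and $\psi_2$, let
\[
\chi(s)=\int_0^1(\psi_1-\psi_2)(s\tau)\,\tau^{\nu-1}d\tau
=s^{-\nu}\int_0^s(\psi_1-\psi_2)(\sigma)\,\sigma^{\nu-1}d\sigma .
\]
Then $\chi$ is smooth and compactly supported, and
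$s\chi'+\nu\chi=\psi_1-\psi_2$. The form
\[
\eta=\chi(\|g\|^2)\sum_{j=1}^\nu(-1)^{j-1}\bar g_j\,
d\bar g_1\wedge\dots\wedge\widehat{d\bar g_j}\wedge\dots\wedge d\bar g_\nu
\]
thus satisfies $\bar\partial\eta=\beta_{\psi_1}-\beta_{\psi_2}$. Every term of
$\partial\eta$ contains some $dg_j$. By \eqref{eq:top},
\[
\Theta\wedge G_t^*(\beta_{\psi_1}-\beta_{\psi_2})=\pm\,d(\Theta\wedge G_t^*\eta).
\]
The integral of this form over $\Omega$ vanishes by Stokes' theorem.

(b) Regard $G$ as a function of $(t,W,Z)$ and put
$\omega=dt\wedge\Theta\wedge G^*\beta_\psi$. The form $dt\wedge\Theta$ is
holomorphic of top degree in these variables, and every term of $d\beta_\psi$
contains some $dg_j$. Hence $d\omega=0$. Let $\Delta\subset\CC$ be a triangle. On
$\partial\Delta\times\Omega$ we have $dt\wedge d\bar t=0$, so Stokes' theorem gives
\[
\oint_{\partial\Delta}\mathcal I(t)\,dt
=\pm\int_{\partial\Delta\times\Omega}\omega=0 .
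\]
Since $\mathcal I$ is continuous, it is entire by Morera's theorem.

(c) Choose $\psi$ with support in $[0,1/4]$. Split $W$ and $g=G_0(W,Z)$ after the
first $p$ rows, so that $g_1=I-W_1Z$ and $g_2=-W_2Z$. The map
$(W,Z)\mapsto(W_1,g)$ is biholomorphic from $\{\|G_0\|<1\}$ onto
$\mathrm{GL}_p(\CC)\times\{\|g\|<1\}$. Its inverse is given by
\[
Z=W_1^{-1}(I-g_1),\qquad W_2=-CW_1,\qquad C=g_2(I-g_1)^{-1}.
\]
For fixed $W_1$, the derivative of $(Z,W_2)\mapsto(g_1,g_2)$ is block triangular
with determinant $\pm\det(W_1)^p\det(Z)^{n-p}$. Consequently
\[
\Theta=\pm\det(W_1)^{-p}\,dW_1\wedge dg .
\]
The constraint $W\in\St$ reads $W_1^H(I+C^HC)W_1=I$, that is,
$W_1=(I+C^HC)^{-1/2}Q$ with $Q\in\mathrm U(p)$. Thus $(Q,g)$ parametrizes the part
of $\Omega$ where $\|G_0\|<1$.

The integrand contains the factor $dg\wedge d\bar g$, so $g$ can be treated as
constant in $dW_1$. Moreover, $\det(W_1)^{-p}dW_1$ is invariant under left
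multiplication by constant invertible matrices. We obtain
\[
\mathcal I(0)=\pm\int_{\mathrm U(p)}\det(Q)^{-p}\,dQ\ \cdot
\int_{\CC^\nu}\psi(\|g\|^2)\,dg\wedge d\bar g .
\]
The second factor is nonzero by the normalization of $\psi$. The first integrand
is left invariant, so it is a constant multiple of the Haar volume form. The
constant is nonzero, because a real basis of the skew-Hermitian matrices is a
complex basis of $\CC^{p\times p}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Suppose that $G_1$ has no zero on $\Omega$. By the compactness noted above, there
is $\varepsilon>0$ with $\|G_t\|\ge\varepsilon$ on $\Omega$ for all $t$ near $1$.
Taking $\psi$ with support in $[0,\varepsilon^2/2]$ shows that $\mathcal I$
vanishes near $t=1$. By Lemma~\ref{lem:int}(a) and (b), it vanishes identically.
This contradicts Lemma~\ref{lem:int}(c).
\end{proof}

Holomorphy cannot be dropped. Let $n$ be even, $p$ odd, and $K$ real with
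$K^2=-I$. A block eigenvector of $W\mapsto K\overline W$ would span a space of odd
dimension that carries an antilinear map with square $-I$, which is impossible.
Likewise, $W\mapsto KW$ has no real block eigenpair. For $p=1$ and odd $n$, a real
operator always has a real eigenpair. This fails for $p=2$.

\begin{example}[No real block eigenpair for odd $n$]
Identify $\RR^4$ with the quaternions and let
$L(w_1,w_2)=(w_1\mathbf i,\;w_1\mathbf j+w_2\mathbf i)$. Suppose that $L(W)=WZ$
with real $Z$. If $w_1\ne0$, multiply from the left by $w_1^{-1}$ to get $w_1=1$.
The first column then gives $w_2\in\RR+\RR\mathbf i$, and the second gives
$\mathbf j\in\RR+\RR\mathbf i$, which is false. So $w_1=0$. Now
$w_2\mathbf i\in\RR w_2$, and hence $W=0$.

For $n=4k+1$, apply $L$ to each of $k$ groups of four rows, and the zero map to
the last row. Every real solution then has at most one nonzero row, so its rank is
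less than $2$.
\end{example}

\section{Explicit interpretation of the step}\label{sec:explicit}
For $p=1$, the implicit step is one standard eigenvalue problem of size $n$. We
first determine the corresponding size for $p>1$. We then show how an inexact step
avoids it.

\subsection{The exact step}
We call data \emph{generic} if their coordinates in $\mathcal D$ are algebraically
independent over $\mathbb Q$. Almost all real data are generic.

\begin{theorem}[Number of solutions]\label{thm:count}
Let $n\ge2p$. For all generic data, \eqref{eq:ric} has the same finite number
$D=D(n,p)$ of complex solutions, and
\[
\Bigl(\frac np-1\Bigr)^{p^2}\le\prod_{i,j=1}^p\frac{n-2p+i+j-1}{i+j-1}
\le D\le\binom{np}{p^2}\le\Bigl(\frac{\mathrm e\,n}{p}\Bigr)^{p^2}.
\]
\end{theorem}

The binomial coefficient is the generic count for a rectangular multiparameter
eigenvalue problem \cite{Shapiro}, here with the $p^2$ entries of $Z$ as
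parameters. The new part is the lower bound. It shows that the structure of the
Jacobian does not reduce the exponent $p^2$.

A large number of solutions does not by itself make one solution hard to compute.
For instance, a generic matrix has $\binom np$ invariant subspaces of dimension
$p$, and one eigenvalue problem of size $n$ gives all of them. We therefore allow
any finite sequence of eigenvalue problems.

\begin{definition}[Explicit procedure]
An explicit procedure of size $q\ge2$ starts from the data and algebraic
constants. It performs finitely many operations on numbers already obtained. Each
is an arithmetic operation, a complex conjugation, or the computation of all
eigenvalues of a matrix of size at most $q$. The choice of operations may depend
on the data.
\end{definition}
This includes square roots, and hence linear systems and QR factorizations of any
size. It also includes eigenvectors of matrices of size at most $q$, computed by
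elimination.

\begin{theorem}[Size of the exact step]\label{thm:galois}
Let $p\ge2$ and $n\ge5p$, and let the data be real and generic. No explicit
procedure of size less than $D(n,p)$ produces a solution of \eqref{eq:ric}. One
eigenvalue problem of size $D(n,p)$, together with arithmetic operations, produces
all solutions.
\end{theorem}

Both theorems are proved in Appendix~\ref{app}. As an illustration, for $n=50$ and
$p=5$ the exact normalized step needs an eigenvalue problem of size at least
$9^{25}>10^{23}$.

\subsection{A step with one eigenvalue problem of size $np$}
Near a solution, the unknown $Z$ in \eqref{eq:nstep} is close to the Rayleigh
quotient $S=V^TA(V)V$. We use $S$ as a matrix-valued shift and define
\[
\cN(V)[W]=J(V)[W]-WS .
\]
At a solution $(V_*,S_*)$ of \eqref{eq:main}, the operator $\cN_*=\cN(V_*)$
satisfies
\begin{equation}\label{eq:vertical}
\cN_*[V_*M]=V_*(S_*M-MS_*).
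\end{equation}
So $V_*$ is a null vector of $\cN_*$, and zero is an eigenvalue of multiplicity at
least $p$. For $V$ near $V_*$ this eigenvalue splits into a cluster. A single
eigenvector from the cluster may have rank one, so we use the whole cluster.

\begin{algorithm}[Block J-version]\label{alg}
The input is $V^{(0)}$ with orthonormal columns and a radius $\delta>0$. For
$k=0,1,\dots$:
\begin{enumerate}
\item Compute $S^{(k)}=(V^{(k)})^TA(V^{(k)})V^{(k)}$.
\item Compute the real invariant subspace of
$J(V^{(k)})-(S^{(k)})^T\otimes I_n$ that belongs to the eigenvalues in
$|z|<\delta$.
\item Let $Y$ be the orthogonal projection of $V^{(k)}$ onto this subspace, in the
Frobenius inner product.
\item Let $V^{(k+1)}$ be the orthonormal factor in a thin QR factorization of $Y$.
\end{enumerate}
\end{algorithm}

\subsection{Implementation aspects}
Steps 2 and 3 need only a partial real Schur form. A least squares selection as in
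Step 3 was used in \cite{JU}, with $p=1$, to handle clustered eigenvalues in the
Gross--Pitaevskii equation.

Suppose that the solution is regular in the sense of the next section and that
$S_*$ has distinct eigenvalues. For small $\delta$ and $V^{(k)}$ close to the
solution, the cluster then consists of the $p$ eigenvalues of smallest modulus. In
particular, for $p=1$ the vector $Y$ is an eigenvector of $J(V^{(k)})$, and we
recover the J-version of \cite{JU}.

\section{Convergence theory}\label{sec:conv}
By \eqref{eq:vertical}, the space $\cU_*=\{V_*M:M\in\RR^{p\times p}\}$ is
invariant under $\cN_*$. The induced operator on the quotient by $\cU_*$ is
\[
\cH_*(X)=V_{*\perp}^T\,J(V_*)[V_{*\perp}X]-XS_* ,
\]
where $[V_*,V_{*\perp}]$ is orthogonal. It is the linearization of \eqref{eq:main}
with respect to the subspace. We call the solution \emph{regular} if $\cH_*$ is
invertible. We call $\delta>0$ \emph{admissible} if $\cN_*$ has no eigenvalue with
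$|z|=\delta$ and $\cH_*$ has none with $|z|\le\delta$. At a regular solution, all
sufficiently small $\delta$ are admissible.

We measure the error by $e(V)=\|VV^T-V_*V_*^T\|$. The strength of the nonlinearity
is
\[
\alpha=\max_{\|W-V_*\|\le1/2}\ \max\bigl\{\|A'(W)\|,\|A''(W)\|\bigr\}.
\]

\begin{theorem}[Local convergence]\label{thm:conv}
Let Assumption~\ref{ass} hold, let $V_*$ be a regular solution, and let $\delta$
be admissible. There are $\varepsilon,r,c>0$ such that the following holds for
every real $V$ with $V^TV=I$ and $e(V)\le\varepsilon$.
\begin{enumerate}
\item[(a)] The normalized step \eqref{eq:nstep} has exactly one real solution with
$\|Y-V\|\le r$. Its orthonormal factor $V_+$ satisfies
\begin{equation}\label{eq:quad}
e(V_+)\le c\,\alpha\,e(V)^2 .
\end{equation}
\item[(b)] The matrix $Y$ that Algorithm~\ref{alg} computes from $V$ has full
rank, and its orthonormal factor satisfies \eqref{eq:quad}. Moreover,
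$\|J(V)[Y]-YZ\|\le c\,\alpha\,e(V)^2$ for some $Z$.
\end{enumerate}
The constants depend only on $n$, $p$, $\delta$ and on upper bounds for $\alpha$,
$\|A(V_*)\|$ and $\max_{|z|=\delta}\|(z-\cN_*)^{-1}\|$.
\end{theorem}

The proof is in Appendix~\ref{app}. If $\varepsilon$ is reduced so that
$c\alpha\varepsilon\le1/2$, the theorem applies to every iterate. For both methods
we then get
\[
c\alpha\,e(V^{(k)})\le\bigl(c\alpha\,e(V^{(0)})\bigr)^{2^k}.
\]
For a linear problem $\alpha=0$, and one step from any $V$ with
$e(V)\le\varepsilon$ gives the exact invariant subspace. The eigenvalues of $S_*$
may be multiple, and they need not be the smallest eigenvalues of $A(V_*)$.

\section{Conclusions and outlook}
For $p>1$ the implicit step is an eigenvalue problem with a matrix-valued
eigenvalue. Over $\CC$ it always has an orthonormal solution. With the
normalization $V^TY=I$, generic data and fixed $p\ge2$, solving it exactly
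requires standard eigenvalue problems whose size grows like $n^{p^2}$. Near a
regular solution, size $np$ is enough to obtain the same error bound.

Several questions remain. Theorem~\ref{thm:exist} is not constructive, and it does
not imply global convergence. We do not know for exactly which $(n,p)$ every real
operator has a real orthonormal block eigenpair. Theorem~\ref{thm:galois} covers
only the normalization $V^TY=I$. Finally, we have not tested
Algorithm~\ref{alg} numerically, and its cost relative to Newton methods is still
to be studied.

\appendix
\section{Proofs}\label{app}
\subsection{Proof of Theorem~\ref{thm:count}}\label{app:count}
In this subsection the data may be complex.

\paragraph{Finiteness.}
For $1\le k\le mp$, let $\cW_k$ be the variety of tuples $(d,X_1,\dots,X_k)$ in
which the $X_i$ solve \eqref{eq:ric} for the data $d$ and are linearly independent
elements of $\CC^{m\times p}$. Given $(R,S,\cM)$ and independent $X_1,\dots,X_k$,
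the equations merely prescribe the values $\cL(X_i)$. So $\cW_k$ is a bundle of
affine spaces over an open subset of an affine space. It is irreducible, defined
over $\mathbb Q$, and of dimension $\dim\mathcal D$.

Let $d$ be generic and $K_0=\Qbar(d)$. Every point of $\cW_k$ above $d$ has
transcendence degree $\dim\cW_k$ over $\Qbar$, and is therefore a generic point of
$\cW_k$. This has the following consequence.
\begin{quote}
(G) The points of $\cW_k$ above $d$ are algebraic over $K_0$ and conjugate to each
other. They lie in every nonempty Zariski open subset of $\cW_k$ defined over
$\Qbar$.
\end{quote}
Since $R\ne0$, the matrix $X=0$ is not a solution. The solutions are thus the
points of $\cW_1$ above $d$. Their number $D$ is finite, and it is the same for
all generic $d$.

\paragraph{Upper bound.}
Homogenize \eqref{eq:ric} separately in $X$ and in $Z$. This gives $np$ bilinear
equations on $\mathbb P^{mp}\times\mathbb P^{p^2}$. By the multihomogeneous
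B\'ezout theorem, they have at most $\binom{np}{p^2}$ isolated solutions.

\paragraph{Lower bound: an auxiliary system.}
Nondegenerate solutions, meaning those with invertible Jacobian, persist under
small changes of the data. Generic data are dense. So it suffices to find one
complex $d$ with many nondegenerate solutions.

Let $R_0=\left[\begin{smallmatrix}I_p\\0\end{smallmatrix}\right]\in\CC^{m\times p}$,
$\Lambda=\{X:R_0^TX\text{ is symmetric}\}$ and $\rho=p(p+1)/2-1$. Let $\cM_0$ be a
linear map from $\CC^{m\times p}$ to the $\rho$-dimensional space of symmetric
matrices with trace zero. Represent a point of the Grassmannian
$\mathrm{Gr}(p,2p)$ by a basis
$\left[\begin{smallmatrix}B_1\\B_2\end{smallmatrix}\right]$ with $p\times p$
blocks. On $\mathcal B=\mathbb P(\Lambda)\times\mathrm{Gr}(p,2p)$ consider the
equations
\begin{equation}\label{eq:aux}
\cM_0(X)=0,\qquad \cL(X)B_1=XB_2 .
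\end{equation}
They describe the zeros of a section of
$\mathcal O(1)^{\oplus\rho}\oplus(\mathcal O(1)\otimes\mathcal S^*)^{\oplus m}$,
where $\mathcal S$ is the tautological bundle of the Grassmannian. The rank of
this bundle is $\rho+mp=\dim\mathcal B$.

The subspaces for which $B_1$ has corank $k$ form a set of codimension $k^2$. For
such a subspace, choose the basis so that $B_1=[0,B_1']$ and $B_2=[B_2'',B_2']$.
Here $B_2''$ has $k$ independent columns and $B_1'$ has $p-k$ independent columns.
Then \eqref{eq:aux} becomes
\[
XB_2''=0,\qquad \cM_0(X)=0,\qquad \cL(X)B_1'=XB_2' .
\]
The first equation defines a subspace of $\Lambda$ of codimension $mk-k(k-1)/2$.
Indeed, it imposes $pk-k(k-1)/2$ conditions on the symmetric upper block of $X$
and $(m-p)k$ conditions on the lower block. For $X\ne0$, the other two equations
impose $\rho+m(p-k)$ independent affine conditions on $(\cL,\cM_0)$.

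Let $a$ be the dimension of the space of pairs $(\cL,\cM_0)$. The set of all such
pairs together with a zero of corank $k$ has dimension at most
\[
a+\dim\mathcal B-k^2-\Bigl(mk-\frac{k(k-1)}2\Bigr)-\rho-m(p-k)
=a-\frac{k(k+1)}2 .
\]
For general $(\cL,\cM_0)$, all zeros therefore have $k=0$. For $k=0$ the set just
described is smooth of dimension $a$. By Sard's theorem, the zeros are
nondegenerate for general $(\cL,\cM_0)$. We fix such a pair.

The number $D_0$ of zeros is the degree of the top Chern class \cite{Fulton}. Let
$h$ be the hyperplane class and $x_1,\dots,x_p$ the Chern roots of $\mathcal S^*$.
Then
\[
D_0=\int_{\mathcal B}h^\rho\prod_{i=1}^p(h+x_i)^m
=\int_{\mathrm{Gr}(p,2p)}\prod_{i=1}^p(1+x_i)^m .
\]
The dual Cauchy identity for Schur functions \cite{Macdonald} gives
$\prod_i(1+x_i)^m=\sum_\lambda s_\lambda(x)s_{\lambda'}(1^m)$. The integral of
$s_\lambda(x)$ is $1$ for the square partition $\lambda=(p^p)$, and $0$ otherwise.
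By the hook-content formula \cite{Macdonald},
\[
D_0=s_{(p^p)}(1^m)=\prod_{i,j=1}^p\Bigl(1+\frac{m-p}{i+j-1}\Bigr).
\]
This is the product in the theorem. The function $x\mapsto\log(1+(m-p)/x)$ is
convex, and the mean of $i+j-1$ is $p$. Hence $D_0\ge(m/p)^{p^2}$.

\paragraph{Lower bound: return to the step.}
Put $Z=B_2B_1^{-1}$ and $\cT(X)=\frac12(R_0^TX-X^TR_0)+\cM_0(X)$. The matrix
$\cT(X)$ has trace zero. It vanishes exactly when $X\in\Lambda$ and $\cM_0(X)=0$.
Choose a linear functional $\ell$ and $s\in\CC$ such that $\ell(X)\ne0$ and
$\tr Z\ne ps$ at all $D_0$ zeros. Consider the square system
\[
\tau R_0+\cL(X)=XZ,\qquad
\cT(X)=\tau\Bigl(Z-\frac{\tr Z}{p}I\Bigr),\qquad
\frac{\tr Z}p=s+\ell(X).
\]
For $\tau=0$, each zero of \eqref{eq:aux} gives a nondegenerate solution, since
the last equation fixes the scaling of $X$. These solutions persist for small
$\tau\ne0$. For $\tau\neq0$, the system says that $(X/\tau,Z)$ solves
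\eqref{eq:ric} with the same $\cL$ and with
\[
R=R_0,\qquad S=sI,\qquad
\cM(X)=\cM_0(X)-\tfrac12(R_0^TX+X^TR_0)+\tau\ell(X)I .
\]
Here $S$ and $\cM(X)$ are symmetric. Thus $D\ge D_0$.\qed

\subsection{Proof of Theorem~\ref{thm:galois}}
Let $K$ be the field generated over $K_0$ by the entries of all $D$ solutions. The
group $\Gamma=\operatorname{Gal}(K/K_0)$ permutes the solutions faithfully. We
prove multiple transitivity through irreducibility, as in \cite{Harris}.

We claim that, for $k\le4$, any $k$ distinct solutions are linearly independent.
This holds for $k=1$. Suppose that it holds for $k-1$, and let
$(X_i,Z_i)$, $i=1,\dots,k-1$, be distinct solutions. They define a point of
$\cW_{k-1}$. Consider the conditions that the $m\times kp$ matrix
$[R,X_1,\dots,X_{k-1}]$ has full column rank and that the $Z_i$ are distinct.
Since $m\ge4p$, they define a nonempty open subset of $\cW_{k-1}$. By (G), they
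hold at our point.

Now let $(X,Z)$ be a solution with $X=\sum_ic_iX_i$. Inserting
$\cL(X_i)=X_iZ_i-R$ into \eqref{eq:ric} gives
\[
\Bigl(1-\sum_ic_i\Bigr)R+\sum_ic_iX_i(Z_i-Z)=0 .
\]
By the rank condition, $\sum_ic_i=1$ and $c_i(Z_i-Z)=0$ for all $i$. As the $Z_i$
are distinct, exactly one $c_i$ is nonzero, and $X=X_i$. This proves the claim.

The ordered quadruples of distinct solutions are therefore exactly the points of
$\cW_4$ above $d$. By (G), the group $\Gamma$ is $4$-transitive. Also
$D\ge4^4>24$ by Theorem~\ref{thm:count}. A finite $4$-transitive permutation group
of degree greater than $24$ contains the alternating group. This is a consequence
of the classification of finite simple groups \cite{Cameron}. Hence
$\Gamma\supseteq\mathfrak A_D$.

All numbers produced by an explicit procedure of size $q<D$ lie in a tower of
fields $K_0\subset K_1\subset\dots\subset K_l$. Here each $K_{j+1}$ is the
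splitting field over $K_j$ of a polynomial of degree at most $q$. To account for
complex conjugation, we let each characteristic polynomial be followed by its
conjugate. This suffices because $K_0$ is closed under conjugation.

Let $\Gamma_j=\operatorname{Gal}(KK_j/K_j)\subseteq\Gamma$. Then $\Gamma_{j+1}$ is
normal in $\Gamma_j$, with index at most $q!<D!/2$. Since $\mathfrak A_D$ is
simple, induction gives $\Gamma_j\supseteq\mathfrak A_D$ for all $j$. So
$\Gamma_l$ fixes no solution, and no solution has all its entries in $K_l$.

Conversely, by (G), the entries of one solution generate an extension of $K_0$ of
degree $D$. They are polynomials over $K_0$ in a primitive element $\theta$. The
companion matrix of the minimal polynomial of $\theta$ has size $D$. Evaluating
these polynomials at its eigenvalues gives all solutions.\qed

\subsection{Proof of Theorem~\ref{thm:conv}}
Write $e=e(V)$ and $A_*=A(V_*)$. All constants in $O(\cdot)$ depend only on the
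quantities listed in the theorem, and $e$ is assumed small in terms of them. By
the maximum principle, the bound for $(z-\cN_*)^{-1}$ on $|z|=\delta$ also bounds
$(z-\cH_*)^{-1}$ on $|z|\le\delta$.

By \eqref{eq:inv}, replacing $V$ by $VQ$ with orthogonal $Q$ replaces $Y$ by $YQ$
in both methods. We may thus assume $V=V_*+O(e)$ and choose
$V_\perp=V_{*\perp}+O(e)$. Then $\cN=\cN(V)$ satisfies $\cN=\cN_*+O(e)$. Since
$\cN_*[V_*]=0$, also $\cN[V]=O(e)$.

Let $U=V_*(V^TV_*)^{-1}$ and $\Delta=U-V$. Then $V^TU=I$, $\Delta=O(e)$,
$A(U)=A_*$, and $A_*U=UT$ for a matrix $T=O(1)$. By \eqref{eq:inv}, for every
$p\times p$ matrix $M$,
\begin{equation}\label{eq:key}
J(V)[UM]=UTM+\cE(M),\qquad
\cE(M)=(A(V)-A_*)UM+\bigl(A'(V)[\Delta M]\bigr)V .
\end{equation}
The linear map $\cE$ has norm $O(\alpha e)$. For $M=I$ the first order terms
cancel:
\[
\cE(I)=\bigl(A(V)+A'(V)[\Delta]-A(V+\Delta)\bigr)V+(A(V)-A_*)\Delta
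=O(\alpha e^2).
\]
Consequently
\begin{equation}\label{eq:small}
\cE(M)=O(\alpha e^2)\qquad\text{whenever }M=I+O(e).
\end{equation}

In both parts we show that $Y=V+O(e)$ and that $Y$ is within $O(\alpha e^2)$ of
$\cU_*$. This implies \eqref{eq:quad}, because the singular values of $Y$ are then
close to one and $e(V_+)=\sqrt2\,\|(I-V_*V_*^T)V_+\|$.

\paragraph{Part (a).}
Let $\Phi(X)=R+\cL(X)-X(S+R^TX+\cM(X))$. We have $\Phi(0)=O(e)$ and
$\Phi'(X)=\cH_*+O(e+\|X\|)$. Choose $r$ small and then $\varepsilon$ small. The
map $X\mapsto X-\cH_*^{-1}\Phi(X)$ then takes the ball $\|X\|\le r$ into itself
with Lipschitz constant $1/2$. So $\Phi$ has exactly one zero $X$ in this ball.

For $X_*=V_\perp^T\Delta$, equation \eqref{eq:key} with $M=I$ gives
\[
\Phi(X_*)=(V_\perp^T-X_*V^T)\,\cE(I)=O(\alpha e^2).
\]
Hence $\|Y-U\|=\|X-X_*\|\le2\|\cH_*^{-1}\Phi(X_*)\|=O(\alpha e^2)$.

\paragraph{Part (b).}
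Define $\widetilde\cN[W]=\cN[W]-\cE(V^TW)$. By \eqref{eq:key},
\[
\widetilde\cN[UM]=U(TM-MS),
\]
so $\cU_*$ is invariant under $\widetilde\cN$. Both $\cN$ and $\widetilde\cN$
equal $\cN_*+O(e)$, so their resolvents are $O(1)$ on $|z|=\delta$. Let $\Pi$ and
$\widetilde\Pi$ be their spectral projectors for $|z|<\delta$. These projectors
are real. The operator induced by $\widetilde\cN$ on the quotient by $\cU_*$ is
$\cH_*+O(e)$, which has no eigenvalue in $|z|\le\delta$. Therefore the range of
$\widetilde\Pi$ lies in $\cU_*$.

On $|z|=\delta$ we have
\[
(z-\cN)^{-1}V=z^{-1}\bigl(V+(z-\cN)^{-1}\cN[V]\bigr)=z^{-1}V+O(e).
\]
Integrating over the circle gives $\Pi V=V+O(e)$. The matrix $Y$ is the point in
the range of $\Pi$ closest to $V$, so $Y=V+O(e)$. It follows that
$V^T(z-\cN)^{-1}Y=z^{-1}(I+O(e))$. Using $\Pi Y=Y$, the resolvent identity and
\eqref{eq:small}, we obtain
\[
Y-\widetilde\Pi Y=\frac1{2\pi i}\oint_{|z|=\delta}
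(z-\widetilde\cN)^{-1}\,\cE\bigl(V^T(z-\cN)^{-1}Y\bigr)\,dz=O(\alpha e^2).
\]
Thus $Y=UM+O(\alpha e^2)$ with $M=I+O(e)$, which proves \eqref{eq:quad}. Finally,
\eqref{eq:key} and \eqref{eq:small} give
\[
J(V)[Y]=UTM+O(\alpha e^2)=Y\,(M^{-1}TM)+O(\alpha e^2).
\]
This is the residual bound.\qed

\end{document}
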